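# Sub-Voxel Localization of Pointed Corners in Noisy 3-D Images

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pointed corners are usually counted among the hardest features of a three-dimensional (3-D) image. We ask how accurately the tip of a convex corner can be located from noisy point samples on an $n\times n\times n$ grid, in the worst case over its placement. Planes, wedges and cube corners cannot be located beyond the order of the voxel width $1/n$, but curved cones can. Assume sub-Gaussian noise, a fixed minimal jump, and a known small region in which the edge surface stays within $O(r^2)$ of its tangent cone at distance $r$ from the tip. If a section of the unknown tangent cone contains a uniformly curved arc, the minimax error has exact order $n^{-4/3}$. Over cones that are only within $O(k^{-2})$ of having such an arc, the exact order is $\max\{(nk)^{-1},n^{-4/3}\}$, and one estimator attains it for all $k$. For circular tangent cones with a given half angle $\theta$, the order is $n^{-4/3}$ if and only if $\tan^2\theta$ is rational. Among half angles with a rational number of degrees, $30^\circ$, $45^\circ$ and $60^\circ$ have this rate, and all others gain a power of $n$.

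*Key Words:* cones, edge structure, jump regression, lattice points, minimax rate, Oppenheim conjecture, pyramids, regular design.

## 1 Introduction

Corners of edge surfaces are natural landmarks in a 3-D image, and smoothing tends to round them off. To protect them, Mukherjee and Qiu (2011) approximate an edge surface locally by a plane, a pair of half-planes, or a circular cone. Their procedure includes an estimator of the vertex of the cone. Their theorems give no rate for that estimator, and they locate edges to within a number of voxels that grows with $n$. How well can the vertex be located?

On a regular grid, edge estimation is in general limited to the rate $1/n$, and faster rates are classically obtained by changing the design (Korostelev and Tsybakov 1993). For instance, a plane, wedge or cube corner aligned with the grid can be moved by half a voxel without changing any observation. For 2-D images, sub-pixel approximation has been studied for randomly placed lines and for smooth curves (Hall and Raimondo 1997, 1998), and for specially designed markers (Bruckstein et al. 1998). Corners of edge curves are treated by Hall et al. (2008). A corner in the plane is bounded to first order by two rays, however. A curved tangent cone needs three dimensions, and we know of no minimax rate for its vertex on a grid.

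The closest mathematical work is in number theory. Lattice points near a cone correspond to rational points near a planar curve. Lower bounds for their number are due to Beresnevich et al. (2007, 2011) and Beresnevich and Zorin (2010). The special role of rational quadrics is familiar from that subject and from the Oppenheim conjecture. See Margulis and Mohammadi (2011) for shifted quadratic forms, Smith (2025) for a local version, and Lindenstrauss et al. (2025) for polynomial rates. We use tools from this literature. Locating a vertex raises further difficulties: the cone is an infinite-dimensional unknown and need not be smooth, the data are noisy, and the bounds must be uniform over rotations and shifts.

We find the minimax rate on a scale of classes running from arbitrary convex corners to curved cones. The intuition is as follows, with lengths in voxels. At distance $m$ from its tip, a curved cone is flat to within $1/m$ on strips of size $m\times1$. This gives about $m$ differently oriented boxes of unit volume, and after enlargement by a constant factor no lattice can miss most of them. The tip is thus pinned to within $1/m$. Bending of the surface contributes $m^2/n$, so the best choice is $m=n^{1/3}$. For circular cones, we also determine exactly which opening angles allow a faster rate.

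Section 2 gives the model and the estimator, and Section 3 states the two theorems. Section 4 works out some examples, and Section 5 lists the limitations. Complete proofs follow as supplemental material.

## 2 Methodology

### 2.1 Images with a pointed corner

We observe
$$\xi_i=f(i/n)+\varepsilon_i,\qquad i\in\{1,\dots,n\}^3,$$
where the errors are independent and $Ee^{\lambda\varepsilon_i}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. The constants $\sigma>0$, $\beta>1$, $M>0$, $\Delta_0>0$, $\theta_0\in(0,\pi/6)$, $s_0\in(0,1]$ and $A\ge7\cot\theta_0$ are fixed throughout.

For a unit vector $u$, let $K(u,\theta)=\{x:u\cdot x\ge|x|\cos\theta\}$. Let $\mathcal K$ be the class of closed convex cones $K$ that have an *axis* $u$ with
$$K(u,\theta_0)\subset K\subset K(u,\pi/2-\theta_0).$$
The signed distance to $\partial K$, negative inside $K$, is
$$d_K(x)=\max\{\nu\cdot x:\ \nu\in K^\circ,\ |\nu|=1\},\tag{1}$$
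where $K^\circ$ is the polar cone. Hence $d_K$ is sublinear and 1-Lipschitz, and $d_K(u)\le-\sin\theta_0$.

Fix a known ball $O=B(w,21r_0)\subset(0,1)^3$. We require $Mr_0^{\beta-1}$ to be below a small constant depending only on $\beta$ and $\theta_0$. We say that $f$ *has the corner* $(v,K)$, where $v\in B(w,r_0)$ and $K\in\mathcal K$, if there are a set $G$ and numbers $\mu_0,\mu_1$ with $\Delta=\mu_1-\mu_0\ge\Delta_0$ such that the following hold for $x\in O$.

(i) $|f(x)-\mu_1|\le\Delta/8$ if $x\in G$, and $|f(x)-\mu_0|\le\Delta/8$ otherwise.

(ii) $x\in G$ if $d_K(x-v)<-M|x-v|^\beta$, and $x\notin G$ if $d_K(x-v)>M|x-v|^\beta$.

A $C^2$ deformation of a cone satisfies (ii) near its tip with $\beta=2$, which is the main case.

### 2.2 From pyramids to curved cones

In orthonormal coordinates whose third direction is the axis, $K=\{x_3\ge p(x_1,x_2)\}$ with $p$ convex and positively homogeneous. Call $g(s)=p(1,s)$ the *profile* of $K$. For $1\le k\le\infty$, call $K$ *$k$-round* if, in some such coordinates, there is a $C^2$ function $g_0$ with
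$$A^{-1}\le g_0''\le A\quad\text{and}\quad|g-g_0|\le Ak^{-2}\quad\text{on }[-s_0,s_0].\tag{2}$$
Let $\mathcal K_k$ be the class of $k$-round cones in $\mathcal K$.

These classes decrease with $k$, and $\mathcal K_1=\mathcal K$. Within $\mathcal K$, regular pyramids with $k$ faces are $k$-round, and circular cones are $\infty$-round. Condition (2) restricts only one arc of the cone, and the position of that arc is unknown.

### 2.3 Proposed corner localization procedure

In this subsection lengths are multiplied by $n$, so that the voxels are integer points. Put
$$m=n^{(\beta-1)/(\beta+1)}.$$
A *template* is a pair $a=(v,K)$ of an admissible vertex and a cone in $\mathcal K$. A finite *dictionary* of templates has mesh $(h_1,h_2)$ for a class of cones if every template $(v,K)$ with $K$ in that class has a representative $(v^*,K^*)$ satisfying
$$|v-v^*|\le h_1,\qquad|d_K(x)-d_{K^*}(x)|\le h_2|x|\quad\text{for all }x.$$

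We use two dictionaries.

- $\mathcal D_1$ has mesh $(m^{-1},m^{-2})$ for $\mathcal K$, and $\log|\mathcal D_1|\le Cm$. Its existence is checked in Section A.1.
- $\mathcal D_2$ consists of circular cones, has mesh $(n^{-2},n^{-3})$ for the circular cones in $\mathcal K$, and $\log|\mathcal D_2|\le C\log n$.

Define the tolerance
$$b(r)=Mn^{1-\beta}(r+h_1)^\beta+h_1+h_2r.\tag{3}$$
Let $\mathrm{In}(a)$ be the set of voxels $x$ of $O$ with $d_K(x-v)<-b(|x-v|)$, and let $\mathrm{Out}(a)$ be the set of those with $d_K(x-v)>b(|x-v|)$.

**Proposed Corner Localization Procedure**

- Average the data over each ball in $O$ of radius $nr_0\sin\theta_0/4$ centered at a voxel. Let $\widehat\tau$ be the midpoint of the largest and smallest averages.
- For templates $a,a'$ in the dictionary, compute
$$S(a,a')=\sum_{x\in\mathrm{Out}(a)\cap\mathrm{In}(a')}(\xi_x-\widehat\tau)-\sum_{x\in\mathrm{In}(a)\cap\mathrm{Out}(a')}(\xi_x-\widehat\tau).$$
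- Choose $\widehat a$ to minimize $\max_{a'}S(a,a')$. The estimate $\widehat v$ is its vertex, in the original units.

Selection by an antisymmetric pairwise criterion follows the idea of Baraud et al. (2017). The procedure does not use $k$, $A$, $s_0$, $\sigma$ or the intensities.

## 3 Some Statistical Properties

For $\mathcal A\subset\mathcal K$, let $\mathcal R_n(\mathcal A)=\inf_{\widetilde v}\sup E|\widetilde v-v|$. The infimum is over all estimators, and the supremum is over all images having a corner $(v,K)$ with $K\in\mathcal A$.

**Theorem 3.1** In the model of Section 2.1, there are $c,C,n_0>0$, depending only on the fixed constants, such that for all $n\ge n_0$ and $k\in[1,\infty]$,
$$c\max\Big\{\frac1{nk},\,n^{-2\beta/(\beta+1)}\Big\}\le\mathcal R_n(\mathcal K_k)\le C\max\Big\{\frac1{nk},\,n^{-2\beta/(\beta+1)}\Big\}.$$
The procedure with $\mathcal D_1$ attains the upper bound for all $k$ simultaneously. For finite $k$, the lower bound $c/(nk)$ already holds over exact pyramids in $\mathcal K_k$ with at most $Ck$ faces. ■

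**Theorem 3.2** In the same model, fix $\theta\in[\theta_0,\pi/2-\theta_0]$. Put $t=\tan^2\theta$ and $\mathcal C_\theta=\{K(u,\theta):|u|=1\}$.

(i) If $t$ is rational, then $\mathcal R_n(\mathcal C_\theta)\asymp n^{-2\beta/(\beta+1)}$.

(ii) If $t$ is irrational, then $\mathcal R_n(\mathcal C_\theta)=o(n^{-2\beta/(\beta+1)})$.

(iii) If there are $c,\mu>0$ with $|t-j/q|\ge cq^{-\mu}$ for all integers $j$ and $q\ge1$, then $\mathcal R_n(\mathcal C_\theta)=O(n^{-2\beta/(\beta+1)-\gamma})$ for some $\gamma>0$.

(iv) For every $\theta$, $\mathcal R_n(\mathcal C_\theta)\ge cn^{-3\beta/(\beta+2)}$ for some $c>0$ and all large $n$.

The procedure with $\mathcal D_2$ attains the bounds in (ii) and (iii) without knowing $\theta$. ■

Theorem 3.1 has no logarithmic loss, and all the lower bounds hold even without noise. Roundness improves the accuracy in proportion to $k$ until $k$ reaches $m$. When $t$ is rational, knowing the exact shape of the tangent cone gives no better rate than knowing that it has a curved arc somewhere.

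## 4 Examples

Let $\beta=2$, and take $\theta_0$ small enough for the cones below to be admissible. If $\theta$ is a rational number of degrees, then $t=(1-\cos2\theta)/(1+\cos2\theta)$ is algebraic. It is rational only for $\theta=30^\circ,45^\circ,60^\circ$ (Niven 1956). For every other such angle, Liouville's inequality gives the hypothesis of Theorem 3.2(iii). Table 1 collects the consequences.

Table 1: Order of the minimax error of the tip, in voxel widths, when $\beta=2$.

| Class of tangent cones | Error |
|---|---|
| All of $\mathcal K$ | $1$ |
| $k$-round, $k\le n^{1/3}$ | $1/k$ |
| $k$-round, $n^{1/3}\le k\le\infty$ | $n^{-1/3}$ |
| Circular, $\theta=30^\circ$, $45^\circ$ or $60^\circ$ | $n^{-1/3}$ |
| Circular, any other given rational number of degrees | between $n^{-1/2}$ and $n^{-1/3-\gamma}$, with $\gamma=\gamma(\theta)>0$ |

The test image $f_2$ of Mukherjee and Qiu (2011) contains a cone with $t=1/4$ and a vertical axis. Its vertex is a design point when $n$ is even. Up to reflection, this is the least favorable configuration used to prove Theorem 3.2(i).

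## 5 Concluding Remarks

Of the three basic edge structures (plane, wedge and cone), only the cone can be located to a vanishing fraction of a voxel in every placement. Our results concern point sampling with a fixed noise level and known $\beta$ and $M$, and they do not cover blurred images. They are asymptotic, and no simulations are reported. Searching $\mathcal D_1$ takes time exponential in $m$, and searching $\mathcal D_2$ takes polynomial time of high degree. For irrational $t$, we have not determined the exact rate.

## Supplemental Materials: Proofs

Lengths are in voxels unless stated otherwise, and $n$ is large. Constants $c,C$ depend only on the fixed constants, and also on $\theta$ in the proof of Theorem 3.2. We often use the identity $n^{1-\beta}r^\beta=(r/m)^\beta/m$.

### A.1 Reduction to counting

We first check the size of $\mathcal D_1$. There is a fixed finite family of planes at distance 1 from the origin such that every $K^\circ$ is the cone over a uniformly bounded convex set in one of them. Radial projection from such a plane to the unit sphere is 1-Lipschitz. By (1), it therefore suffices to approximate these planar sets in Hausdorff distance. Their $h$-entropy is $O(h^{-1/2})$ (Bronshtein 1976), which is $O(m)$ for $h=m^{-2}$. The vertices add $O(\log n)$.

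Put the origin at the true vertex, so that the voxels lie on a translate of $\mathbb Z^3$. Let $K$ be the true cone, with axis $u$, and let $a^*=(v^*,K^*)$ represent $(0,K)$. Then
$$|d_{K^*}(x-v^*)-d_K(x)|\le h_1+h_2|x-v^*|.\tag{4}$$
By (3) and (4), $\mathrm{In}(a^*)\subset G$ and $\mathrm{Out}(a^*)\cap G=\emptyset$.

For a template $a'=(v',K')$, write $\delta=|v'|$. Call a voxel a *conflict* if it belongs to $\mathrm{In}(a^*)\cap\mathrm{Out}(a')$ or to $\mathrm{Out}(a^*)\cap\mathrm{In}(a')$. Let $N(a')$ be the number of conflicts. With $\omega(R)=2b(3R)$, inequality (4) gives the following test.

**(∗)** Let $\max(1,\delta)\le R\le20r_0n$. A voxel $x$ with $|x|\le R$ is a conflict if $d_K(x)$ and $d_{K'}(x-v')$ have opposite signs and both exceed $\omega(R)$ in absolute value.

**Lemma 1.** For either dictionary $\mathcal D$, with probability at least $1-2n^{-3}$,
$$N(\widehat a)\le C(\log|\mathcal D|+\log n).$$

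*Proof.* Since $d_K(u)\le-\sin\theta_0$ and $d_K(-u)\ge\sin\theta_0$, an averaging ball near $nr_0u$ lies in $G$, and one near $-nr_0u$ lies outside $G$. With probability at least $1-n^{-3}$, all the noise averages are at most $\Delta_0/8$ in absolute value. Then $|\widehat\tau-(\mu_0+\mu_1)/2|\le\Delta/4$. Hence $f-\widehat\tau\ge\Delta_0/8$ on $G$, and $f-\widehat\tau\le-\Delta_0/8$ off $G$. It follows that
$$S(a^*,a')\le-\Delta_0N(a')/8+Z(a'),$$
where $Z(a')$ is a signed sum of $N(a')$ errors.

The sub-Gaussian tail bound gives $P\{Z>\Delta_0N/16+y\}\le e^{-\Delta_0y/(8\sigma^2)}$. Take $y=8\sigma^2\Delta_0^{-1}\log(n^3|\mathcal D|)$. Outside a further event of probability $n^{-3}$, we have $S(a^*,a')\le y-\Delta_0N(a')/16$ for all $a'$. By antisymmetry and the choice of $\widehat a$,
$$\Delta_0N(\widehat a)/16-y\le S(\widehat a,a^*)\le\max_{a'}S(a^*,a')\le y.\qquad\blacksquare$$

**Lemma 2.** There is a constant $D_0$ such that, for either dictionary, $\delta\ge D_0$ implies $N(a')\ge cm\delta^2$.

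*Proof.* Since $K^\circ\supset K(-u,\theta_0)$, some unit vector $\nu_0\in K^\circ$ has $|\nu_0\cdot v'|\ge\delta\sin\theta_0$. The section $K^\circ\cap\{u\cdot\nu=-1\}$ lies in $B(0,1/\sin\theta_0)$, and $|\nu\cdot v'|$ attains its maximum over the section on its relative boundary. Normalizing gives a unit vector $\nu\in\partial K^\circ$ with $|\nu\cdot v'|\ge\delta\sin^2\theta_0$. Because $\nu\in\partial K^\circ$, there is a unit vector $e\in K$ with $\nu\cdot e=0$.

Put
$$R=\max(m,\delta),\qquad\eta=\delta\sin^2\theta_0/12,\qquad\rho=\eta\sin\theta_0/8,\qquad\omega=\omega(10R).$$
If $\delta\le m$, then $\omega\le C/m$. If $\delta>m$, then $\omega\le2\{31^\beta M(2r_0)^{\beta-1}+31m^{-2}\}\delta$. The condition on $r_0$ and a large $D_0$ therefore ensure $\omega\le\rho$ and $\rho\ge3$.

Choose $\lambda\in\{1/2,2\}$ so that $(1-\lambda)\nu\cdot v'\ge6\eta$. Let $u'$ be an axis of $K'$. For $z\in[R,2R]$, put
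$$p_z=ze+\eta u,\qquad q_z=v'+\lambda(p_z-v')+\eta u'.$$
For $x\in B(p_z,\rho)$ and $y\in B(q_z,\rho)$, sublinearity and (1) give
$$d_K(x)\le-7\rho,\qquad d_K(y)\ge\nu\cdot y\ge3\eta-\rho,\qquad d_{K'}(y-v')\le\lambda d_{K'}(x-v')-5\rho.$$

If $d_{K'}(x-v')>\omega$ throughout the first ball, then all its voxels are conflicts by (∗). Otherwise $d_{K'}(y-v')\le-3\rho$ throughout the second ball, and all its voxels are conflicts. Each ball contains at least $\rho^3$ voxels. Values of $z$ spaced $5\rho$ apart give disjoint balls, so $N(a')\ge R\rho^2/5$. ■

### A.2 Thin boxes that the lattice cannot miss

We use the following consequence of Minkowski's second theorem.

**(M)** If a lattice of covolume 1 in $\mathbb R^3$ has no nonzero vector of maximum norm below $\epsilon$, then it meets every translate of $\frac32\epsilon^{-2}[-1,1]^3$.

Indeed, it has three independent vectors of maximum norm at most $\epsilon^{-2}$.

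Call a function $\phi\ge0$ *$C_0$-good* if $|\{s\in I:\phi(s)<y\}|\le C_0(y/\sup_I\phi)^{1/2}|I|$ for all intervals $I$ and all $y>0$. We need this case of Theorem 5.2 of Kleinbock and Margulis (1998).

**(KM)** Let $h:\mathbb R\to GL_3(\mathbb R)$ be continuous, let $J$ be an interval, and let $0<\rho\le1/3$. For each nonzero primitive subgroup of $\mathbb Z^3$, consider the maximum norm of the exterior product of the images under $h(s)$ of a basis. Suppose that all these functions of $s$ are $C_0$-good and have supremum at least $\rho$ on $J$. Then, for $\epsilon\le\rho$, the set of $s\in J$ for which $h(s)\mathbb Z^3$ has a nonzero vector of maximum norm below $\epsilon$ has measure at most $CC_0(\epsilon/\rho)^{1/2}|J|$.

For $g_0$ as in (2) and $\kappa\ge1$, define a matrix of determinant 1 by
$$U_\kappa(s)x=\big(x_1/\kappa,\ x_2-sx_1,\ \kappa\,\ell_s(x)\big),\qquad\ell_s(x)=x_3-g_0(s)x_1-g_0'(s)(x_2-sx_1).\tag{5}$$
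The next lemma is a variant, for rotated lattices, of Theorem 9 of Beresnevich and Zorin (2010), and it uses the same method.

**Lemma 3.** For each $l\in(0,1]$ there is $W_0$ with the following property. Let $\mathcal L$ be an orthogonal image of $\mathbb Z^3$, let $\kappa\ge1$, and let $J\subset[-s_0,s_0]$ be an interval of length $l$. Then, for a set of $s\in J$ of measure at least $l/2$, the lattice $U_\kappa(s)\mathcal L$ meets every translate of $[-W_0,W_0]^3$.

*Proof.* Extend $g_0$ to $\mathbb R$, keeping the bounds on $g_0''$. Subgroups of ranks 1 and 2 lead to the vectors $U_\kappa(s)x$ and $U_\kappa(s)^{-T}x$, respectively, with $|x|\ge1$. Rank 3 gives the constant 1.

Write $(p_1,p_2,p_3)$ for the coordinates of the first vector, or for those of the second in reverse order. The latter are $x_3/\kappa$, $x_2+g_0'x_3$ and $\kappa(x_1+sx_2+g_0x_3)$. In both cases,
$$p_1'=0,\qquad p_2'=\kappa\alpha_1p_1,\qquad p_3'=\kappa\alpha_2p_2,\qquad A^{-1}\le|\alpha_i(s)|\le A.$$

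Let $\phi=\max_i|p_i|$, and suppose that $\phi\le y$ on a subset of measure $e>0$ of an interval $I$. Choose $s_1<s_2<s_3<s_4$ in this subset with gaps at least $e/4$. The mean value theorem for $p_3$ gives $t_1\in(s_1,s_2)$ and $t_2\in(s_3,s_4)$ with $|p_2(t_i)|\le Cy/(\kappa e)$. Applying it to $p_2$ on $[s_1,s_4]$ and on $[t_1,t_2]$ gives
$$|p_1|\le Cy\min\{(\kappa e)^{-1},(\kappa e)^{-2}\}.\tag{6}$$

Integrating from $s_1$ and from $t_1$, we get both $|p_2|\le Cy|I|/e$ and $|p_2|\le Cy|I|/(\kappa e^2)$ on $I$. Integrating the second bound gives $|p_3|\le Cy|I|^2/e^2$. Hence $\sup_I\phi\le Cy(|I|/e)^2$, so $\phi$ is $C$-good.

Now take $I=J$, $e=l$ and $y=\sup_J\phi$. By (6),
$$1\le|x|\le C(\kappa|p_1|+|p_2|+|p_3|/\kappa)\le Cy/l.$$
Thus (KM) applies with $\rho=cl$. Choose $\epsilon$ small and use (M). ■

### A.3 The upper bound in Theorem 3.1

The main step is to find many triples of voxels that no convex cone with the wrong vertex can classify correctly.

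**Lemma 4.** Given constants $L$ and $D$, there is $C_*$ such that the following holds for large $n$. If $K$ is $k$-round, $k\le m$ and $C_*/k\le\delta\le D$, then $N(a')>Lm$.

*Proof.* Work in the coordinates of (2), so that $u=e_3$. Put $\kappa=C_*/\delta$ and $R=L_1m$. Then $C_*/D\le\kappa\le k\le m$, so (2) also holds with $\kappa$ in place of $k$. We choose constants $W$, $Y$, $L_1$ and $C_*$, in that order.

*Step 1: a common inner direction.* Suppose that a unit vector $\nu'\in(K')^\circ$ has $\nu'\cdot u>-\frac12\sin\theta_0$. Consider the ball with center $R(u+\frac34\sin\theta_0\,\nu')$ and radius $\frac R8\sin\theta_0$. On it, $d_K(x)\le-\frac R8\sin\theta_0$ and $d_{K'}(x-v')\ge\frac R8\sin\theta_0-D$. This gives $cR^3>Lm$ conflicts. So we may assume
$$d_{K'}(u)\le-\tfrac12\sin\theta_0.\tag{7}$$

*Step 2: directions that see the displacement.* Let $y$ be the supremum of $|\ell_s(v')|$ over $|s|\le s_0/4$. The derivative of $\ell_s(v')$ is $-g_0''(s)(v_2'-sv_1')$. The mean value theorem on two separated subintervals gives $|v_1'|+|v_2'|\le Cy$, and then $\delta\le Cy$. The same derivative is at most $C\delta$ in absolute value. So there is an interval $J\subset[-s_0/4,s_0/4]$, of a fixed length $l$, on which $|\ell_s(v')|\ge2c_1\delta$.

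Let $s\in J$ be one of the values supplied by Lemma 3. Introduce the coordinates
$$[z,y,h]=z\,(1,s,g(s))+y\,(0,1,g_0'(s))+h\,u.$$
Here $|h-\ell_s(x)|\le A|z|/\kappa^2$. With $W=(1+A)W_0$, every translate of the box
$$\Pi=\{|z|\le W\kappa,\ |y|\le W,\ |h|\le W/\kappa\}$$
therefore meets the voxel lattice.

Write $v'=[z',y',h']$. Then $|z'|,|y'|\le2D$. For large $C_*$ we also have $|h'|\ge c_1\delta$. Put
$$\eta=c_1\delta/40,\qquad Y=10(W+2D),\qquad L_1=100W+20LY/l.$$

Convexity of $g$, applied to difference quotients of step $1/\kappa$, shows that its one-sided derivatives are within $C/\kappa$ of $g_0'$ on $[-s_0/2,s_0/2]$. The height of $x=[z,y,h]$ above $\partial K$ is
$$F(x)=x_3-p(x_1,x_2)=h+zg(s)+yg_0'(s)-zg(s+y/z).$$
It follows that
$$|F(x)-h|\le CY^2/\kappa\qquad\text{if }z\ge R/3\text{ and }|y|\le2Y.\tag{8}$$
By sublinearity, $d_K(x)$ has the sign opposite to $F(x)$, and $|d_K(x)|\ge|F(x)|\sin\theta_0$.

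*Step 3: the triple.* Let $\lambda=2$ if $h'>0$, and $\lambda=1/2$ if $h'<0$. Choose voxels
$$x_\pm\in[R,\pm Y,\eta]+\Pi,\qquad x_0\in[\lambda R,0,-\eta]+\Pi.$$
They have norm at most $CR$. Put $\omega=\omega(CR)$, so that $\omega\le C(L_1)/m\le C(L_1)/\kappa$.

Since $1/\kappa=\delta/C_*$, a large $C_*$ makes $W/\kappa+CY^2/\kappa\le\eta/2$ and $\omega<\frac12\eta\sin\theta_0$. By (8),
$$d_K(x_\pm)<-\omega,\qquad d_K(x_0)>\omega.\tag{9}$$

The vectors $x_\pm-v'$ have $|z-R|\le0.02R$ and $\pm y\ge0.9Y$. The vector $x_0-v'$ has $|z-\lambda R|\le0.02R$ and $|y|\le0.1Y$. Its slope $y/z$ lies between the other two slopes, so
$$x_0-v'=\alpha_+(x_+-v')+\alpha_-(x_--v')+\zeta u,\qquad\alpha_\pm\ge0.$$
Comparing $z$-coordinates shows that $\alpha=\alpha_++\alpha_-$ lies in $[0.94\lambda,1.07\lambda]$. Comparing $h$-coordinates gives
$$\zeta\ge(\alpha-1)h'-\tfrac32(1+\alpha)\eta\ge16\eta-5\eta\ge10\eta.$$

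If neither $x_+$ nor $x_-$ is a conflict, then $d_{K'}(x_\pm-v')\le\omega$ by (9) and (∗). Sublinearity and (7) then give
$$d_{K'}(x_0-v')\le2.2\,\omega-5\eta\sin\theta_0<-\omega,$$
so $x_0$ is a conflict. Thus every triple contains a conflict.

*Step 4: counting.* Each voxel of the triple has $|x_2/x_1-s|\le2Y/R$ in the coordinates of (2). The available values of $s$ have measure at least $l/2$, so at least $lR/(20Y)>Lm$ of them are $5Y/R$-separated. Their triples are disjoint. ■

On the event of Lemma 1 for $\mathcal D_1$, we have $N(\widehat a)\le Lm$ for a constant $L$. Lemma 2 bounds the error $\delta$ of $\widehat a$ by a constant $D$. Lemma 4, applied with $\min(k,m)$, then gives $\delta\le C_*/\min(k,m)$. In the original units,
$$E|\widehat v-v|\le\frac{C_*}{n\min(k,m)}+4r_0n^{-3}.$$
Since $nm=n^{2\beta/(\beta+1)}$, this proves the upper bounds in Theorems 3.1 and 3.2(i).

### A.4 The upper bounds in Theorem 3.2

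Let $Q_0(X)=X_1X_3-X_2^2$, and let $H\cong PSL_2(\mathbb R)$ be the identity component of $SO(Q_0)$. From now on, take $g_0(s)=s^2$ in (5). Then $U_T(s)\in H$.

Let $\mathcal X=SL_3(\mathbb R)/SL_3(\mathbb Z)$, with its invariant probability measure and the metric induced by a right-invariant Riemannian metric. We use Theorem 1.1 of Lindenstrauss et al. (2025), in which our $U_T(s)$ is written $a_{\log T}u_s$.

**(E)** There are $A_1,\kappa_1>0$ and a Sobolev norm $\mathcal S$ with the following property. Let $\mathcal L$ lie in a fixed compact subset of $\mathcal X$, let $V$ be large enough in terms of that subset, and let $T\ge V^{A_1}$. Then either
$$\Big|\int_0^1\varphi(U_T(s)\mathcal L)\,ds-\int_{\mathcal X}\varphi\Big|\le\mathcal S(\varphi)V^{-\kappa_1}\quad\text{for all }\varphi\in C_c^\infty(\mathcal X),\tag{10}$$
or $\mathcal L$ is within $V^{A_1}(\log T)^{A_1}T^{-2}$ of a periodic $H$-orbit of volume at most $V$.

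Their threshold for $V$ depends explicitly on the starting lattice. We use it uniformly over a compact set, as they do in their Theorem 2.1.

The next lemma is of a standard type (cf. Einsiedler et al. 2009). We include a proof for completeness.

**Lemma 5.** Let $\Psi$ range over a compact subset of $SL_3(\mathbb R)$. If $H\Psi\mathbb Z^3$ is periodic with volume at most $V$, where $V\ge2$, then $Q_0\circ\Psi$ is proportional to an integral form with coefficients at most $CV^{40}$.

*Proof.* The group $\Gamma=H\cap\Psi SL_3(\mathbb Z)\Psi^{-1}$ acts on the hyperbolic plane with a quotient of area at most $CV$. Fix a base point $o$. For $\rho\ge1$, let $\Gamma_\rho$ be generated by the elements of $\Gamma$ that move $o$ by at most $2\rho$. Points of $B(o,\rho)$ that are equivalent under $\Gamma$ are equivalent under $\Gamma_\rho$.

Suppose that $\Gamma_\rho$ is elementary. There are three cases.

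- It is finite. Its order is then bounded, because it embeds in $SL_3(\mathbb Z)$.
- It has a hyperbolic cyclic subgroup of index at most 2. Traces are integers, so the translation length is at least $c$. Each orbit meets the ball in at most $C\rho$ points.
- It is parabolic. In a half-plane model with $o=i$, it is generated by a translation, whose length is at least $c$ because $\Psi$ is bounded. At least half of the ball has $\operatorname{Im}z\le1$, and there $|\operatorname{Re}z|\le Ce^{\rho/2}$. Each orbit meets this part in at most $Ce^{\rho/2}$ points.

The ball has area at least $ce^\rho$, so in each case its image in the quotient has area at least $ce^{\rho/2}$. Hence $\Gamma_\rho$ is non-elementary when $e^{\rho/2}=C'V$ with $C'$ large.

It is then Zariski dense in $H$, and its invariant quadratic forms are the multiples of $Q_0$. Its generators have norm at most $Ce^{2\rho}$. Thus $Q_0\circ\Psi$ spans the solutions of a linear system in six unknowns with integer coefficients at most $Ce^{4\rho}$. Cramer's rule gives an integer solution of size at most $Ce^{20\rho}\le CV^{40}$. ■

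Now let $K=K(u,\theta)$, $Q(x)=|x|^2-(1+t)(u\cdot x)^2$ and $Z=\{y\in\partial K:1\le|y|\le2\}$. The next lemma is uniform in the shift of the lattice, although (E) concerns unshifted lattices only.

**Lemma 6.** For each small $c_0>0$ there are $B\ge1$ and $\epsilon_0,c_2,C_2>0$ with the following property. Suppose that $0<\epsilon\le\epsilon_0$, $R\ge\epsilon^{-B}$, and
$$|t-j/q|>1/R\quad\text{for all integers }j\text{ and }1\le q\le\epsilon^{-B}.\tag{11}$$
Then, for every axis $u$, every $y_0\in Z$ and either sign, every translate of $\mathbb Z^3$ contains at least $R^{1/2}$ points $x$ with
$$|x/R-y_0|\le c_0/2,\qquad c_2\epsilon/R\le\pm d_K(x)\le C_2\epsilon/R.$$

*Proof. Step 1: normalization.* Choose $\Psi_0\in SL_3(\mathbb R)$, bounded uniformly in $u$ and $y_0$, with $Q_0\circ\Psi_0=-(4t)^{-1/3}Q$ and $\Psi_0y_0=(1,0,0)$. For a large constant $T_0$, put $\Psi=U_{T_0}(0)\Psi_0$ and $T=R/T_0$. Suppose that $X=\Psi x$ satisfies
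$$|X_1/T-1|\le1/T_0,\qquad|X_2|\le2X_1,\qquad\epsilon\le\mp Q_0(X)\le2\epsilon.\tag{12}$$
Then $|x/R-y_0|\le C/T_0\le c_0/2$. In this region $d_K(x)$ is comparable to $Q(x)/R$, with the same sign. So it suffices to count the solutions of (12).

*Step 2: lattices all of whose translates hit the target.* Put $\eta=\epsilon^2$ and $\mathcal L_0=\eta\mathbb Z\times\eta^{-2}\mathbb Z\times\eta\mathbb Z$. In any translate of $\mathcal L_0$, choose successively $Y_1\in[1,1+\eta]$, $Y_2\in[0,\eta^{-2}]$, and $Y_3$ within $\eta$ of $(Y_2^2\mp\frac32\epsilon)/Y_1$. Then $|Y|\le2\eta^{-4}$ and $|Q_0(Y)\pm\frac32\epsilon|\le2\eta$.

A matrix within $\eta^{10}$ of the identity moves $Y$ by at most $2\eta^6$, and changes $Q_0(Y)$ by at most $C\eta^2$. Let $\mathcal U\subset\mathcal X$ consist of the images of $\mathcal L_0$ under such matrices. Every translate of every lattice in $\mathcal U$ therefore contains a point $Y$ with
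$$|Y_1-1|\le2\eta,\qquad|Y_2|\le2\eta^{-2},\qquad\epsilon\le\mp Q_0(Y)\le2\epsilon.\tag{13}$$

The injectivity radius at $\mathcal L_0$ is at least $c\eta^3$. So, for some constant $B_1$, there is a bump function $0\le\varphi\le1$ supported in $\mathcal U$ with $\int\varphi\ge\eta^{B_1}$ and $\mathcal S(\varphi)\le\eta^{-B_1}$.

*Step 3: no short periodic orbit is nearby.* Apply (E) to $\Psi\mathbb Z^3$ with $V=\eta^{-(2B_1+1)/\kappa_1}$, taking $B$ large and $\epsilon_0$ small. Suppose that the second alternative holds. By Lemma 5, the matrix of $Q$ is within $CR^{-3/2}$ of a multiple of an integer matrix with entries at most $CV^{40}$.

Let $e_1,e_2,e_3$ denote here the elementary symmetric functions of the eigenvalues of a matrix, and put
$$\Phi=2-\frac{2e_1(e_1^2-3e_2)}{e_1e_2-9e_3}.$$
This function is invariant under scaling. The matrix of $Q$ has eigenvalues $1,1,-t$. At that matrix the denominator is $2(1+t)^2$ and $\Phi=t$, so $\Phi$ is Lipschitz nearby. At the integer matrix, $\Phi$ is rational with denominator at most $CV^{120}\le\epsilon^{-B}$. This rational is within $CR^{-3/2}$ of $t$, contradicting (11).

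*Step 4: counting.* Hence (10) holds, and $U_T(s)\Psi\mathbb Z^3\in\mathcal U$ for a set of $s\in[0,1]$ of measure at least $\eta^{B_1}/2$. For each such $s$, the given translate of $\mathbb Z^3$ contains a point $x$ for which $Y=U_T(s)\Psi x$ satisfies (13).

Then $X=\Psi x$ has $X_1=TY_1$, $Q_0(X)=Q_0(Y)$ and $|X_2/X_1-s|\le3\eta^{-2}/T$. In particular, (12) holds. One point $x$ serves an interval of $s$ of length at most $6\eta^{-2}/T$. So there are at least $\eta^{B_1+2}T/12\ge R^{1/2}$ such points. ■

**Lemma 7.** There is $c_0>0$ such that, if $K'\in\mathcal K$ is circular and $0<\delta\le R$, then for some $y_0\in Z$ the function $d_{K'}(x-v')$ has constant sign, and absolute value at least $c_0\delta$, on $\partial K\cap B(Ry_0,c_0R)$.

*Proof.* Let $Q'$ be the quadratic form of $K'$, and put $P(y)=Q'(y-v'/R)$. Write $P=\lambda Q+P_1$, with $P_1$ orthogonal to $Q$ for a rotation-invariant inner product on polynomials of degree at most 2. The only such polynomials vanishing on $Z$ are the multiples of $Q$. By equivalence of norms,
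$$\sup_Z|P|\ge c\|P_1\|\ge c\delta/R,$$
where the last bound comes from the linear part of $P_1$.

On $\partial K$ we have $P=P_1$, and $P_1$ is $C\|P_1\|$-Lipschitz on $B(0,3)$. So $|P|\ge c\delta/R$ on a connected patch of $\partial K$ of fixed radius, centered at some $y_0\in Z$.

The polynomial $P$ is $C$-Lipschitz on $B(0,7)$ and vanishes on $\partial(v'/R+K')$. The patch is therefore at distance at least $c\delta/R$ from that surface. Being connected, it lies on one side of it. Rescaling by $R$ finishes the proof. ■

Use $\mathcal D_2$. On the event of Lemma 1, $N(\widehat a)\le C\log n$, so $\delta\le D_0$ by Lemma 2. Let $m^{-1/2}\le\epsilon\le\epsilon_0$, and put $R=c_3\epsilon^{1/(\beta+1)}m$. Then $R\ge c_3m^{3/4}$. For a small constant $c_3$,
$$\omega(3R)\le Cc_3^{\beta+1}\epsilon/R+Cn^{-2}<c_2\epsilon/R.$$

Assume that the hypotheses of Lemma 6 hold, and suppose that $\delta\ge2C_2\epsilon/(c_0R)$. Apply Lemma 6 at the patch of Lemma 7, with the sign opposite to that of $d_{K'}(x-v')$ there. Each resulting voxel is within $C_2\epsilon/R$ of the patch, so it is a conflict by (∗). This gives $R^{1/2}>C\log n$ conflicts, which is impossible. Thus, in the original units,
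$$E|\widehat v-v|\le\frac{C\epsilon^{\beta/(\beta+1)}}{nm}+4r_0n^{-3},$$
with $C$ independent of $\epsilon$.

If $t$ is irrational, the hypotheses of Lemma 6 hold for each fixed $\epsilon$ and all large $n$. This proves (ii). In case (iii), assume without loss of generality that $\mu\ge1$. The hypotheses then hold for large $n$ with $\epsilon=m^{-1/(2B\mu)}$, which proves (iii).

### A.5 The lower bounds

In each case we construct two images $\Delta_01_G$ that agree at every voxel, while their vertices are $\eta$ voxels apart. The data then have the same law under both images. So every estimator has risk at least $\eta/(2n)$ for one of them. Take the origin at a design point next to $w$, and write $x=(y,x_3)$ with $y\in\mathbb R^2$.

*Circular cones.* Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to 1 on $[0,1/2]$ and to 0 on $[1,\infty)$. For $0\le\eta<1$, put
$$G_\eta=\{x_3\ge|y|\cot\theta-\eta\chi(|y|/R)\}.$$
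This set is a smooth deformation of $G_0=K(e_3,\theta)$. It differs from $G_0-\eta e_3$ only where $|y|\ge R/2$, and only within distance $\eta$ of the boundary of that cone. So it has the corner $(-\eta e_3,G_0)$ provided that
$$\eta\le Mn^{1-\beta}(R/2)^\beta.\tag{14}$$

Suppose that $t=j/q$. An integer point of $G_\eta\setminus G_0$ would have $x_3\ge0$, $|y|\le R$, and
$$1\le q|y|^2-jx_3^2=q(|y|-x_3\tan\theta)(|y|+x_3\tan\theta)\le2qR\eta\tan\theta.$$
For $R=m$ and $\eta=c/m$ this is impossible, and (14) holds. This proves the lower bound in Theorem 3.2(i). Taking $\theta=45^\circ$ gives the term $n^{-2\beta/(\beta+1)}$ in Theorem 3.1.

For arbitrary $t$, take $R=n^{(\beta-1)/(\beta+2)}$ and $\eta=cR^{-2}$. Then (14) holds, and $G_\eta\setminus G_0$ has volume at most $\pi R^2\eta<1$. Averaging over translations in a unit cube gives a translate with no integer point. Since $\eta/n=cn^{-3\beta/(\beta+2)}$, this proves Theorem 3.2(iv).

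*Pyramids.* We need a nearly circular pyramid whose faces have small integer normals. Let $j$ be a positive integer and let $e$ be a unit vector in $\mathbb R^2$. For $a=(\bar a,a_3)\in\mathbb Z^2\times\mathbb Z$, put $y'=e^\perp\cdot\bar a$ and $h=e\cdot\bar a-\sqrt3a_3$. Then
$$|\bar a|^2-3a_3^2=y'^2+h^2+2\sqrt3\,ha_3.$$
For $a\ne0$ the left side is a nonzero integer, by descent modulo 3. So the lattice of vectors $(a_3/j,y',jh)$, which has covolume 1, has no nonzero vector of maximum norm below $1/3$. By (M), there is an integer vector $a$ with $j\le a_3\le29j$, $|y'|\le14$ and $|h|\le14/j$. Thus
$$\bar a/a_3=\big(\sqrt3+O(j^{-2})\big)e+O(j^{-1})e^\perp.$$

Choose such a vector for each of $j$ equally spaced directions $e$, and put $p(y)=\max_a\bar a\cdot y/a_3$. The vectors $\bar a/a_3$ have length $\sqrt3+O(j^{-2})$, and their directions are $O(1/j)$-dense. Hence
$$\big|p(y)-\sqrt3|y|\big|\le Cj^{-2}|y|.$$
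For $j=\lceil C'k\rceil$ with $C'$ large, the pyramid $K=\{x_3\ge p(y)\}$ belongs to $\mathcal K_k$ and has at most $j$ faces.

Take $\eta=1/(58j)$. The cones $K$ and $K-\eta e_3$ are defined by the inequalities $\bar a\cdot y-a_3x_3\le0$ and $\bar a\cdot y-a_3x_3\le\eta a_3$, respectively. Since $0<\eta a_3\le1/2$, they contain the same integer points. This gives the bound $c/(nk)$ and completes the proofs of both theorems. ■
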